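\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Rem}{Remark}[section]
\newtheorem{Lem}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\eb}{\overline e}
\newcommand{\Es}{\mathcal E}
\newcommand{\Dr}{\mathcal D}
\newcommand{\Nn}{\mathcal N}
\newcommand{\Kk}{\mathcal K}
\newcommand{\Tt}{\mathcal T}
\newcommand{\Oo}{\mathcal O}
\newcommand{\Qq}{\mathcal Q}
\newcommand{\Rr}{\mathbb R}

\title{Small random perturbations of a turnpike\\ and the half-capacity rule in fisheries management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small random perturbations move the surface on which an optimal fishing effort switches from zero to full capacity. The model is a discounted control problem in any dimension, linear in one bounded effort. The perturbation has small mean and variance, and combines Brownian noise with small jumps of arbitrary law and rate. We assume that the unperturbed problem has a stable, nondegenerate turnpike on which the effort is not saturated, and that the discount rate exceeds the rate at which trajectories separate. To first order, the displacement is the sum of a term linear in the mean and covariance of the noise and of a margin. In every such model the margin is the difference between the expected suprema of two scalar L\'evy processes. For symmetric noise it is positive exactly when the turnpike uses less than half of the capacity. We apply the result to a logistic fishery with jumps in biomass and growth rate, and to a fishery with a reserve.
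\end{abstract}

\noindent Recommendations for Resource Managers (for a logistic fishery with spare capacity, and small shocks of small total variance):
\begin{itemize}
\item Symmetric shocks raise the biomass at which fishing should start if less than half of the fleet capacity is normally used. They lower it if more than half is used.
\item Symmetric shocks to the growth rate act in the same direction as symmetric shocks to the biomass.
\item For infrequent centered shocks to the biomass, one half must be replaced by the share of the variance that is due to losses. A diffusion model may then give the wrong sign.
\end{itemize}

\section{Introduction}

When the gain is linear in the effort, the optimal deterministic policy typically drives the resource to a turnpike as fast as possible, and keeps it there with an intermediate, or singular, effort \cite{Clark}, \cite{SS}. Whether uncertainty should raise or lower this target is an old question \cite{Reed}, \cite{Pindyck}, \cite{Saphores}, \cite{Sethi}.

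With a bounded effort, the available answers concern a single stock. Ludwig \cite{Ludwig} treated white noise by formal perturbation methods. For scalar diffusions, threshold policies are shown to be optimal in \cite{HNUW}, \cite{EMS}, and the threshold increases with the capacity \cite{EMS}. Loisel \cite{Loisel} considered jumps at Poisson times and differentiated the threshold with respect to the jump rate at rate zero. For small symmetric biomass jumps, he found that the threshold rises if the singular effort is less than half of the maximal effort, and falls if it is more. No biological or economic parameter appears in this criterion.

We ask whether there is a general law behind it, valid for structured populations, other sources of noise and other jump rates. The classical small noise expansions \cite{Fleming}, \cite{FS} do not answer this question. They require a smooth value function, and the third derivative of the value function jumps across a turnpike.

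Theorem \ref{main} gives the law. It concerns a problem of any dimension that satisfies four assumptions on the unperturbed system: a dominant discount rate, and a turnpike that is unsaturated, stable and nondegenerate. For a perturbation with small jumps and small intensity $\eps$, it locates the switching surface of every optimal control up to $o(\eps)$. The estimate is uniform in the law and in the rate of the jumps. It covers Loisel's regime of rare jumps, the diffusion regime, and all the intermediate ones. No concavity or ellipticity is assumed. We have not found the formula in the literature, even for one stock.

Near the turnpike, the problem resembles the tracking of a noise with bounded speed. That problem was solved for Brownian motion in \cite{BSW}, and threshold policies are shown to be optimal for a large class of L\'evy processes in \cite{NPY}. The convolution of a supremum and an infimum, on which our formula rests, appears in the work of Zhou and Wu on refracted L\'evy processes \cite{ZW}. The reduction of a small perturbation to a local ergodic problem is familiar from the theory of transaction costs \cite{ST}. The main difficulty here is to justify the reduction at the level of the switching function, in several dimensions and uniformly in the noise.

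Section 2 presents the general model, the theorem and the properties of the margin. Section 3 applies them to two fisheries, and corrects a sign in \cite{Loisel}. The proofs are in the appendices.

\section{The model with several state variables}

\subsection{The growth process}

The state $X_t$ belongs to an open set $\Omega\subset\Rr^n$. Its components may be biomasses of classes, patches or species, and environmental or economic variables. Under the effort $e_t\in[0,\eb]$ it satisfies
\begin{equation}\label{sde}
dX_t=(f+e_tg+\mu)(X_t)\,dt+\sigma(X_t)\,dB_t+\int\Gamma(X_{t-},\zeta)\,\widetilde\Pi(dt,d\zeta).
\end{equation}
Here $B$ is a Brownian motion and $\widetilde\Pi$ is an independent compensated Poisson measure with intensity $dt\,\nu(d\zeta)$. The vector fields $f,g$ are fixed, smooth, and bounded on $\Rr^n$ with all their derivatives. The perturbation is $(\mu,\sigma,\Gamma,\nu)$. With $\|\cdot\|$ the norm of $C^3(\Rr^n)$, we measure it by two numbers $\eps>0$ and $\rho\ge0$ such that
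\[
\|\mu\|+\|\sigma\|^2+\int\|\Gamma(\cdot,\zeta)\|^2\nu(d\zeta)\le\eps,\qquad \sup_\zeta\|\Gamma(\cdot,\zeta)\|\le\rho .
\]
The jump rate, which is the mass of $\nu$, is arbitrary and may be infinite. If $\sigma=0$ and $\nu$ is finite, the dynamics are piecewise deterministic, as in \cite{Loisel}. We assume that trajectories starting in $\Omega$, perturbed or not, stay in $\Omega$.

Let $\mathcal A$ be the generator of the perturbation, that is, of (\ref{sde}) with $f=g=0$. Its diffusion approximation is
\[
\mathcal A_0\varphi=\mu\cdot\nabla\varphi+\tfrac12\,\mathrm{tr}\Big[\Big(\sigma\sigma^T+\int\Gamma\Gamma^Td\nu\Big)\nabla^2\varphi\Big].
\]

\subsection{The control problem}

The manager maximizes
\[
E\int_0^\infty e^{-\delta t}\,\big(l_0(X_t)+e_tl_1(X_t)\big)\,dt,\qquad\delta>0,
\]
over the progressively measurable efforts. The functions $l_0,l_1$ are smooth and bounded with all their derivatives. Our results describe every optimal effort, and we do not discuss existence. The filtration is any filtration, with the usual conditions, for which $B$ and $\Pi$ are Brownian and Poisson. Controls that are optimal in the weak formulation \cite{KD} are therefore covered.

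\subsection{The turnpike}

All the assumptions concern the unperturbed system $\dot x=f+eg$. Its value function is denoted by $V_0$.

\medskip\noindent{\bf (A1)} There are $C$ and $\delta'<\delta$ such that, for every effort path and every initial state in $\Omega$, the derivative of $x(t)$ with respect to $x(0)$ has norm at most $Ce^{\delta't}$.

\medskip
Let $\Sigma\subset\Omega$ be a smooth embedded hypersurface transversal to $g$. The flow of $g$ started at a nearby point $x$ meets $\Sigma$ at a time $\xi(x)$ and at a point $z=\pi(x)$. In the coordinates $(\xi,z)$ we have $g=-\partial_\xi$. Thus $\xi$ is the surplus of resource, measured by the cumulative effort needed to remove it. The effort that keeps the state on $\Sigma$ is $\Es(z)=f\cdot\nabla\xi(z)$. Let $\Phi_t$ be the flow of $f+\Es g$ on $\Sigma$, and put
\[
a(z)=\Es(z),\qquad b(z)=\eb-\Es(z).
\]

\noindent{\bf (A2)} We have $a,b>0$ on $\Sigma$. From each point of a neighborhood of $\Sigma$, it is optimal to use $\eb$ while $\xi>0$, to use $0$ while $\xi<0$, and to use $\Es$ once $\Sigma$ is reached.

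\medskip\noindent{\bf (A3)} For each compact $\Kk\subset\Sigma$, the set $\bigcup_{t\ge0}\Phi_t(\Kk)$ is relatively compact in $\Sigma$, and $\sup_\Kk|D\Phi_t|=O(e^{st})$ for every $s>0$.

\medskip
By variation of constants, the higher derivatives of $\Phi_t$ also grow subexponentially. Hence $\int_0^\infty e^{-st}u\circ\Phi_t\,dt$ is as smooth as $u$ for every $s>0$. In particular $V_0$ is smooth on $\Sigma$. Following the classical transformation of singular problems \cite{Kelley}, we define $U$ and $H$ near $\Sigma$ by
\[
U=V_0\ \text{ on }\Sigma,\qquad l_1+g\cdot\nabla U=0,\qquad H=\delta U-l_0-f\cdot\nabla U .
\]
Then $H=0$ on $\Sigma$, and along an unperturbed trajectory
\begin{equation}\label{loss}
e^{-\delta t}(l_0+el_1)=-\frac d{dt}\big(e^{-\delta t}U\big)-e^{-\delta t}H .
\end{equation}
So $H$ is the running loss incurred off the turnpike.

\medskip\noindent{\bf (A4)} $H=\frac12k(z)\xi^2+O(\xi^3)$, with $k>0$.

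\medskip
This is the Euler--Lagrange condition together with the strict form of Kelley's second order condition.

\subsection{The optimal control}

The displacement of the turnpike has two parts. To define the first, put
\begin{equation}\label{gamma}
U_1(x)=\int_0^\infty e^{-\delta t}(\mathcal A_0U)(\Phi_t(\pi(x)))\,dt,\qquad
\gamma(z)=\frac{\partial_\xi(\mathcal A_0U+f\cdot\nabla U_1)(z)}{k(z)} .
\end{equation}
The term $\gamma$ is linear in the mean and the covariance of the perturbation, and $\eb$ does not enter its definition.

For the second part, we freeze the noise at $z\in\Sigma$ and keep its effect on $\xi$:
\[
\Lambda^z_t=\nabla\xi(z)\cdot\Big(\sigma(z)B_t+\int_0^t\!\!\int\Gamma(z,\zeta)\,\widetilde\Pi(ds,d\zeta)\Big).
\]
This is a centered scalar L\'evy process. For such a process $\Lambda$ and $u>0$, let
\[
M_\Lambda(u)=E\sup_{t\ge0}\,(\Lambda_t-ut).
\]
We define the \emph{margin} by
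\begin{equation}\label{margin}
m(z)=M_{-\Lambda^z}\big(\Es(z)\big)-M_{\Lambda^z}\big(\eb-\Es(z)\big).
\end{equation}
Both $\gamma$ and $m$ are $O(\eps)$ on compact sets.

\begin{Thm}\label{main}
Assume (A1)--(A4), and let $\Kk\subset\Sigma$ be compact. There is $\xi_*>0$ such that, for every $\eta>0$, there is $\omega_0>0$ with the following property. Take any perturbation with $\eps+\rho\le\omega_0$, any initial state and any optimal effort. Almost surely, at almost every time at which $z_t=\pi(X_t)\in\Kk$ and $|\xi(X_t)|\le\xi_*$,
\[
e_t=\begin{cases}
0&\text{if }\ \xi(X_t)<\gamma(z_t)+m(z_t)-\eta\eps,\\
\eb&\text{if }\ \xi(X_t)>\gamma(z_t)+m(z_t)+\eta\eps .
\end{cases}
\]
\end{Thm}

The proof is given in Appendix B. The formula can be read as follows. A deficit of resource is repaired at speed $a$, by not fishing. A surplus is removed at speed $b$, by the spare capacity. Around any switching level, the mean deficit therefore exceeds the mean surplus by $m$. The manager compensates by switching at $\gamma+m$, where $\gamma$ is the point at which the perturbed loss is smallest.

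\subsection{Application to specific jump kernels}

\begin{Pro}\label{Pmargin}
Let $\Lambda$ be a centered L\'evy process with $v=E\Lambda_1^2$ and jumps bounded by $\rho$. For $a,b>0$, let $m=M_{-\Lambda}(a)-M_\Lambda(b)$.

(i) For all $u>0$, $\ v/(2u)-\rho\le M_\Lambda(u)\le v/(2u)$.

(ii) If $\Lambda$ is symmetric, with $Ee^{is\Lambda_t}=e^{-t\Psi(s)}$, then
\begin{equation}\label{sym}
m=\frac v4\Big(\frac1a-\frac1b\Big)+\frac1{2\pi}\int_0^\infty\log\frac{1+\Psi(s)^2/(as)^2}{1+\Psi(s)^2/(bs)^2}\,\frac{ds}{s^2}.
\end{equation}
Hence $|m|$ is a nondecreasing function of the jump rate, and
\[
m=\frac{\kappa v}2\Big(\frac1a-\frac1b\Big)\quad\text{for some }\kappa\in[\tfrac12,1].
\]

(iii) Let $\Lambda$ be a compound Poisson process with rate $\lambda$ and jumps $\epsilon Z$, where $Z$ is a fixed bounded centered variable. Then
\[
\frac m{\lambda\epsilon^2}\to\frac{EZ_-^2}{2a}-\frac{EZ_+^2}{2b}\ \text{ as }\lambda\epsilon\to0,\qquad
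\frac m{\lambda\epsilon^2}\to\frac{EZ^2}2\Big(\frac1a-\frac1b\Big)\ \text{ as }\lambda\epsilon\to\infty .
\]
\end{Pro}

The proof is given in Appendix A. By (ii), in every model satisfying (A1)--(A4), a nonzero symmetric $\Lambda^z$ gives a margin with the sign of $\eb-2\Es(z)$. This is the half-capacity rule. It concerns the margin; the total displacement also contains $\gamma$.

\begin{Rem}
Even when the jumps are arbitrarily small, the displacement is not determined by the mean and covariance of the noise. By (iii), replacing rare symmetric jumps by a Brownian motion of the same variance doubles the margin. For skewed jumps it can reverse the sign of the margin.
\end{Rem}

\section{The fishery models}

\subsection{Updated biomass and growth rate}

We consider the model of \cite{Loisel}, with
\[
\dot x=rx(1-x/K)-qex,\qquad \dot r=0,\qquad\text{gain }(pqx-c)e .
\]
Here $0<x<K$, $0<\underline r<r<\overline r$ and $0<c<pqK$. The deterministic target $x_0(r)$ is the unique solution in $(0,K)$ of
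\begin{equation}\label{x0}
\delta\Big(p-\frac c{qx}\Big)=pr\Big(1-\frac{2x}K\Big)+\frac{rc}{qK}.
\end{equation}
We assume that $\Es=r(1-x_0/K)/q$ is less than $\eb$ for all $r$. The elasticity $\ell=rx_0'(r)/x_0(r)$ is positive.

The biomass is multiplied by $1+\mathcal Z$ at rate $\lambda_x$, and the growth rate by $1+\mathcal S$ at rate $\lambda_r$. The factors are independent, with $|\mathcal Z|,|\mathcal S|\le\rho$. Fix a compact interval $\mathcal I\subset(\underline r,\overline r)$. To keep the state in its domain, we multiply the jumps of $(\log x,\log r)$ by a fixed smooth cutoff. It vanishes near $x=K$, $r=\underline r$ and $r=\overline r$, and equals $1$ near the curve $\{(x_0(r),r):r\in\mathcal I\}$. Put
\[
\eps_0=\lambda_x\big(|E\mathcal Z|+E\mathcal Z^2\big)+\lambda_r\big(|E\mathcal S|+E\mathcal S^2\big),
\]
and assume $\eps_0>0$. Let $L$ be the compensated compound Poisson process with jumps $\mathcal Z$ at rate $\lambda_x$ and jumps $-\ell\mathcal S$ at rate $\lambda_r$.

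\begin{Pro}\label{Pfish}
Define $x^*(r)$ by
\[
\log\frac{x^*}{x_0}=\frac{p\lambda_xE\mathcal Z}{\delta c/(qx_0)+2prx_0/K}+M_{-L}(q\Es)-M_L\big(q(\eb-\Es)\big).
\]
Let $\eta>0$, and let $\eps_0+\rho$ be small enough. For $r\in\mathcal I$ and $x$ in a fixed neighborhood of $x_0(r)$, every optimal effort equals $0$ if $\log(x/x^*)<-\eta\eps_0$ and $\eb$ if $\log(x/x^*)>\eta\eps_0$, almost everywhere.
\end{Pro}

The rates $\lambda_x,\lambda_r$ need not be small. Proposition \ref{Pmargin} gives the following consequences.

\begin{Cor}\label{Cfish}
(i) If $\mathcal Z$ and $\mathcal S$ are symmetric, then for some $\kappa\in[\frac12,1]$
\[
\log\frac{x^*}{x_0}=\frac\kappa{2q}\big(\lambda_xE\mathcal Z^2+\lambda_r\ell^2E\mathcal S^2\big)\Big(\frac1\Es-\frac1{\eb-\Es}\Big).
\]

(ii) Let $\lambda_r=0$ and $\mathcal Z=\epsilon Z$, with $Z$ fixed, bounded, centered and nonzero. For $\epsilon$ and $\lambda_x\epsilon$ small enough, $x^*>x_0$ if $\Es/\eb<EZ_-^2/EZ^2$, and $x^*<x_0$ if the reverse strict inequality holds.
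\end{Cor}

In (i) with $\Es\ne\eb/2$, and in (ii), the displacement is of exact order $\eps_0$, so it dominates the error in Proposition \ref{Pfish}. For example, let $Z=-1$ with probability $1/10$ and $Z=1/9$ otherwise. The critical utilization in (ii) is then $90\%$. A fleet used at $70\%$ should raise its threshold, although the diffusion approximation lowers it.

\begin{Rem}
For biomass jumps, (i) agrees with \cite[Proposition 2.6]{Loisel}. For growth rate jumps, the sign is opposite to the one announced in Proposition 3.4(iii) and Corollary 3.1(ii) of that paper, and agrees with the last computation of its Appendix C. The two kinds of jumps act alike, because a rise of the target has the same effect on $\xi$ as a fall of the stock.
\end{Rem}

\subsection{A fishery with a reserve}

We next give an example in which the state variables are coupled. With $G(x)=rx(1-x/K)$ and a migration rate $d>0$, let
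\[
\dot x_1=G(x_1)+d(x_2-x_1)-qex_1,\qquad \dot x_2=G(x_2)+d(x_1-x_2),\qquad\text{gain }qx_1e .
\]

\begin{Pro}\label{Preserve}
Suppose that the equations
\[
G'(x_1)=\delta+d(1-p_2),\qquad G(x_2)+d(x_1-x_2)=0,\qquad(\delta+d-G'(x_2))p_2=d
\]
have a positive solution with $0<G(x_1)+d(x_2-x_1)<q\eb x_1$. Then (A1)--(A4) hold in logarithmic coordinates, for a curve $\Sigma$ through $(x_1,x_2)$ and a suitable bounded set $\Omega$.
\end{Pro}

By the implicit function theorem, the hypothesis holds if $\delta<r<q\eb$ and $d$ is small. Theorem \ref{main} then applies to perturbations of either stock that leave $\Omega$ invariant. Propositions \ref{Pfish} and \ref{Preserve} are proved in Appendix C.

\section{Conclusion}

Under (A1)--(A4), the first order effect of a small perturbation on a turnpike policy is $\gamma+m$. The term $\gamma$ depends on the biology and the economics, and sees only the mean and the covariance of the noise. The margin $m$ depends on the model only through the used capacity, the spare capacity and the fluctuations of the index $\xi$. Loisel's half-capacity criterion is the sign of $m$ for symmetric noise, and in this form it holds in any dimension and at any jump rate. Large jumps, saturated turnpikes and several independent efforts are not covered by our theorem.

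\section*{Appendix A}

In Appendices A and B, $c$ and $C$ are positive constants that may change from line to line. In this appendix $\Lambda$ is a centered L\'evy process with generator $\Nn$, variance $v=E\Lambda_1^2$ and jumps bounded by $\rho$.

\begin{Lem}\label{Lstat}
Let $S$ and $I$ be independent, with the laws of $\sup_t(\Lambda_t-bt)$ and $\sup_t(-\Lambda_t-at)$. Let $\varphi\in C^2$ be nondecreasing with $\varphi''$ bounded. Let $\beta$ be a bounded measurable function with $\beta\le a$ on $\Rr$ and $\beta\le-b$ on $[0,\infty)$. Then
\[
E\big[(\beta\varphi'+\Nn\varphi)(S-I)\big]\le0 .
\]
\end{Lem}

\noindent{\it Proof}: The variables $S$ and $I$ have all their moments, since the jumps are bounded. The process $\Lambda_t-bt$ reflected at $0$ has the law of $S$ as its stationary law \cite[Chapter IX]{Asm}. Let $\mathcal L$ be its regulator in the stationary regime, so that $E\mathcal L_1=b$. As in \cite{KW}, It\^o's formula gives, for any $\varphi\in C^2$ with bounded second derivative,
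\[
E(\Nn\varphi-b\varphi')(S)=-E\Big[\varphi'(0)\mathcal L_1^c+\sum_{t\le1}\int_0^{\Delta\mathcal L_t}\varphi'(-y)\,dy\Big].
\]
The right side is the integral of $-\varphi'$ against a measure of mass $b$ on $[-\rho,0]$. Arguing in the same way for $-\Lambda$, we obtain variables $O,O'\in[0,\rho]$, which do not depend on $\varphi$, such that
\begin{equation}\label{kw}
E(\Nn\varphi-b\varphi')(S)=-bE\varphi'(-O),\qquad E(\Nn\varphi+a\varphi')(-I)=aE\varphi'(O').
\end{equation}
Take $S,I,O,O'$ independent. Apply the first identity to $\varphi(\cdot-I)$ and the second to $\varphi(\cdot+S)$:
\[
E\Nn\varphi(S-I)=bE\varphi'(S-I)-bE\varphi'(-O-I)=-aE\varphi'(S-I)+aE\varphi'(S+O').
\]
The second equality shows that the law of $S-I$ is the mixture of those of $-O-I$ and $S+O'$, with weights $b/(a+b)$ and $a/(a+b)$. Consequently
\[
E\Nn\varphi(S-I)=\frac{ab}{a+b}\big(E\varphi'(S+O')-E\varphi'(-O-I)\big).
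\]
If $\varphi'\ge0$, the same mixture shows that $E(\beta\varphi')(S-I)$ is at most the opposite of this quantity. \hfill$\square$

\medskip\noindent{\bf Proof of Proposition \ref{Pmargin}}. (i) Taking $\varphi(y)=y^2$ in (\ref{kw}) gives $M_\Lambda(b)=v/(2b)-EO$. The upper bound is Kingman's inequality \cite{Kingman}.

(ii) Spitzer's identity \cite[Section 45]{Sato} states that the expected supremum of $\Lambda_t-ut$, up to an independent exponential time of rate $\alpha$, is
\[
M^\alpha(u)=\int_0^\infty e^{-\alpha t}E(\Lambda_t-ut)_+\,\frac{dt}t .
\]
It increases to $M_\Lambda(u)$ as $\alpha\downarrow0$. From $|y|=\frac2\pi\int_0^\infty(1-\cos sy)s^{-2}ds$ we get
\[
E(\Lambda_t-ut)_+=\frac1\pi\int_0^\infty(1-e^{-t\Psi(s)})\cos(ust)\,\frac{ds}{s^2}.
\]
Without the cosine, this integral is $\frac12E|\Lambda_t|\le\frac12\sqrt{vt}$, so Fubini's theorem applies. Frullani's integral then gives
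\[
M^\alpha(u)=\frac1{2\pi}\int_0^\infty\Big[\log\Big(1+\frac{\Psi^2}{\alpha^2+u^2s^2}\Big)+\log\Big(1+\frac{2\alpha\Psi}{\alpha^2+u^2s^2+\Psi^2}\Big)\Big]\frac{ds}{s^2}.
\]
The first term converges monotonically as $\alpha\downarrow0$. In the second, put $s=\alpha y$, and recall that $0\le\Psi(s)\le vs^2/2$ and $\Psi(s)\sim vs^2/2$ at $0$. The integrand in $y$ is dominated by $v/(1+u^2y^2)$ and converges to it. This term therefore contributes $v/(4u)$, which proves (\ref{sym}).

The integrand in (\ref{sym}) has the sign of $b-a$, and its modulus increases with $\Psi$. For $\Psi=vs^2/2$ the two terms of (\ref{sym}) are equal. The remaining assertions follow.

(iii) We may assume $|Z|\le1$. Let $\Lambda^1$ be the process with rate $1$ and jumps $Z$, and let $N$ count its jumps. By scaling, $M_\Lambda(u)=\lambda\epsilon^2u^{-1}\,wM_{\Lambda^1}(w)$ with $w=u/(\lambda\epsilon)$. By (i), $wM_{\Lambda^1}(w)\to EZ^2/2$ as $w\to0$. By Spitzer's identity,
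\[
wM_{\Lambda^1}(w)=\int_0^\infty\frac wy\,E(\Lambda^1_{y/w}-y)_+\,dy .
\]
As $w\to\infty$, the integrand tends to $E(Z-y)_+$. For $w\ge2$ it is bounded by $P(N_{y/2}+1>y)$, which is integrable. The limit is thus $EZ_+^2/2$. The same holds for $-Z$. \hfill$\square$

\medskip
We record a stability estimate. The function $M_\Lambda$ is convex, nonnegative and nonincreasing, so by (i) its slope at $u$ is at most $2v/u^2$ in modulus. Let $\Lambda'$ be a second process, of variance $v'$, which may depend on $\Lambda$. Splitting the drift gives $M_{\Lambda+\Lambda'}(u)\le M_\Lambda(u-s)+M_{\Lambda'}(s)$ and $M_\Lambda(u+s)\le M_{\Lambda+\Lambda'}(u)+M_{-\Lambda'}(s)$. Hence
\begin{equation}\label{stab}
|M_{\Lambda+\Lambda'}(u)-M_\Lambda(u)|\le 8sv/u^2+v'/(2s),\qquad0<s\le u/2 .
\end{equation}
In particular, $m(z)$ is continuous in $z$.

The next lemma provides a barrier for the switching function. It is essential that its constants do not depend on the size or on the rate of the jumps.

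\begin{Lem}\label{Lbar}
Let $a,b\in[c_0,1/c_0]$, $v\le\eps/c_0$ and $m=M_{-\Lambda}(a)-M_\Lambda(b)$. For each small enough $\eta>0$ there are $y_0$ and $w\in C^2(\Rr)$ such that $|y_0-m|\le C\eta\eps$, $w(y_0)=0$,
\[
c_\eta(\eps+|y|)\le w'(y)\le C_\eta(\eps+|y|),\qquad|w''|\le C_\eta,
\]
and
\begin{equation}\label{super}
uw'(y)+\Nn w(y)\le-y-\eta(\eps+|y|)
\end{equation}
in each of the two following cases: $u\le-b+\eta$; or $u\le a+\eta$ and $y\le y_0+\eta\eps$. The constant $C$ depends only on $c_0$, and $c_\eta,C_\eta$ depend only on $c_0$ and $\eta$.
\end{Lem}

\noindent{\it Proof}: We may assume $\eps=1$. Indeed, if $w$ is suitable for $\Lambda_{\eps t}/\eps$, then $\eps^2w(\cdot/\eps)$ is suitable for $\Lambda$. Put
\[
\beta(y)=2\eta+\frac{a-b}2-\frac{a+b}2\,\frac y{\sqrt{y^2+\iota^2}},\qquad F(y)=y+2\eta\sqrt{1+y^2}.
\]
We choose $\iota=\iota(\eta,c_0)$ so small that $\beta(-\eta)\ge a+\eta$ and $\beta(\eta)\le-b+3\eta$. For $\eta\le1/4$ we have
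\begin{equation}\label{beta}
-b+2\eta\le\beta\le a+2\eta,\quad\beta'<0,\quad\tfrac12\le F'\le\tfrac32,\quad|F''|+(1+|y|)|\beta''|\le C_\eta|\beta'| .
\end{equation}
Let $dY_t=\beta(Y_t)dt+d\Lambda_t$ with $Y_0=y$, and let $J_t=\partial_yY_t=\exp\int_0^t\beta'(Y_s)ds$.

Consider $\Theta(y)=A'+\sqrt{A^2+y^2}$. We have $\Nn\Theta\le v/(2A)$, and $\beta\Theta'\le-c$ for $|y|\ge A\ge1$. Choosing $A$ large and then $A'$ large gives $\beta\Theta'+\Nn\Theta+\beta'\Theta\le-c/2$ on $\Rr$. It\^o's formula for $J_t\Theta(Y_t)$ yields
\[
\int_0^\infty EJ_t\,dt\le C_\eta(1+|y|).
\]
Since $J$ decreases, $EJ_T\to0$ locally uniformly in $y$.

The reverse bound $\int_0^\infty EJ_t\,dt\ge c_\eta(1+|y|)$ also holds. For bounded $y$ this is because $\beta'$ is bounded. For large $|y|$, Doob's inequality shows that $|Y_t|\ge|y|/2$ on $[0,c|y|]$ with probability at least $1/2$. On this event $J_t\ge1/2$ on the same interval, since $\beta'(y)=O(|y|^{-3})$.

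Let $w_T(y)=\int_0^TEF(Y_t)\,dt$. It is smooth, and $\beta w_T'+\Nn w_T=EF(Y_T)-F$. By differentiation and the Markov property,
\[
w_T'=E\int_0^TF'(Y_t)J_t\,dt,\qquad w_T''=E\int_0^T\big(F''+\beta''w_{T-t}'\big)(Y_t)\,J_t^2\,dt .
\]
By (\ref{beta}), the last integrand is bounded by $C_\eta|\beta'(Y_t)|J_t=-C_\eta\dot J_t$. Hence $|w_T''|\le C_\eta$. As $T\to\infty$, the functions $w_T'$ and $w_T''$ converge locally uniformly, and $\partial_yEF(Y_T)\to0$. We obtain a function $\hat w\in C^2$, whose derivatives satisfy the required bounds, and a constant $\overline F$ such that
\[
\beta\hat w'+\Nn\hat w=\overline F-F .
\]

Apply Lemma \ref{Lstat} to $\hat w(\cdot+\eta)$ and $\beta(\cdot+\eta)$, with $a+2\eta$ and $b-3\eta$ in place of $a$ and $b$. By Proposition \ref{Pmargin}(i) and the bound on the slope of $M$,
\[
\overline F\le EF(\eta+S-I)\le-m+C\eta .
\]
Finally put $y_1=m-C_0\eta$, $y_0=y_1-2\eta$ and $w(y)=\hat w(y-y_1)-\hat w(-2\eta)$. In both cases of the statement we have $u\le\beta(y-y_1)$. Therefore
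\[
uw'+\Nn w\le\overline F-F(y-y_1)\le-y-2\eta|y|+(C-C_0)\eta+2\eta(|m|+C_0\eta).
\]
Since $|m|\le C$ and $\eta\le1/4$, this gives (\ref{super}) when $C_0$ is large. \hfill$\square$

\section*{Appendix B}

\noindent{\bf Proof of Theorem \ref{main}}. We study the switching function of the maximum principle. Step 1 gives a rough estimate, and Step 2 gives its equation. Step 3 shows that the other components of the costate are negligible. Step 4 compares it with the barrier of Lemma \ref{Lbar}.

Put $\omega=\eps+\rho$. Constants depend only on the unperturbed problem and on $\Kk$, unless otherwise stated. The symbol $o(1)$ denotes a deterministic quantity that tends to $0$ with $\omega$. We write $\xi$ for $\xi(X_t)$, and similarly for other functions.

Let $\Kk'$ be the closure of the forward orbit of a compact neighborhood of $\Kk$ in $\Sigma$. Choose open sets with $\Kk'\subset\Sigma'\Subset\Sigma''\Subset\Sigma$, and let $\Tt=\{\pi\in\Sigma'',\ |\xi|<2\xi_*\}$. By (A2), (\ref{loss}) and (A4), $U-V_0$ equals $k\xi^3/(6b)$ for $\xi\ge0$ and $k|\xi|^3/(6a)$ for $\xi\le0$, up to $\xi^4$ times a function that is smooth on each side. So $V_0$ is $C^2$ near $\Sigma$. We fix $\xi_*$ so small that $\overline\Tt$ lies in the neighborhood of (A2) and that, on $\Tt$,
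\begin{equation}\label{tube}
c\le f\cdot\nabla\xi\le\eb-c,\qquad|\nabla(V_0-U)|\le C\xi^2,\qquad\mathrm{sign}(\xi)\,g\cdot\nabla(V_0-U)\ge c\xi^2 .
\end{equation}

\medskip\noindent{\it Step 1: the costate.} Let $J_{t,s}$ be the derivative of $X_s$ with respect to $X_t$, the effort process being kept fixed. It is invertible for small $\rho$. Compare $(X,J)$ with the unperturbed pair driven by the same effort path. By Gronwall's lemma, on an interval of fixed length $T$ they differ by $O(\sqrt\eps)$ in conditional $L^2$ norm, uniformly in the effort. Take $\delta''\in(\max(\delta',0),\delta)$, and $T$ such that $Ce^{\delta'T}+1\le e^{\delta''T}$. For small $\omega$, (A1) gives $E_t|J_{t,t+T}|\le e^{\delta''T}$. By iteration,
\begin{equation}\label{J}
E_t|J_{t,s}|\le Ce^{\delta''(s-t)}
\end{equation}
for every effort and every starting point in $\Omega$.

Let $e$ be optimal, and define
\[
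P_t=E_t\int_t^\infty e^{-\delta(s-t)}J_{t,s}^T\nabla(l_0+e_sl_1)(X_s)\,ds,\qquad\phi_t=l_1(X_t)+g(X_t)\cdot P_t .
\]
The process $P$ is bounded. It has a c\`adl\`ag semimartingale version, because
\begin{equation}\label{martP}
e^{-\delta t}J_{0,t}^TP_t+\int_0^te^{-\delta s}J_{0,s}^T\nabla(l_0+e_sl_1)(X_s)\,ds
\end{equation}
is a martingale. For another effort $e'$, the derivative of $X_s$ in the direction $e'-e$ is $\int_0^sJ_{t,s}g(X_t)(e'_t-e_t)dt$. By (\ref{J}) we may differentiate the expected gain, and its derivative is $E\int_0^\infty e^{-\delta t}\phi_t(e'_t-e_t)dt$. This must be nonpositive, so we have the usual maximum principle:
\begin{equation}\label{mp}
e_t=\eb\ \text{ if }\phi_t>0,\qquad e_t=0\ \text{ if }\phi_t<0,\qquad\text{almost everywhere.}
\end{equation}

We claim that $P_t=\nabla V_0(X_t)+o(1)$ when $X_t\in\Tt$. Let $\mathcal G_t(y)$ be the conditional expected gain from time $t$ on, discounted to time $t$, when $X_t$ is replaced by $X_t+y$ and the effort process is unchanged. The comparison with the unperturbed system gives $\mathcal G_t(y)\le V_0(X_t+y)+o(1)$. It also gives $\mathcal G_t(0)\ge V_0(X_t)-o(1)$. Otherwise we could improve $e$ by switching, at time $t$ and on the event where this fails, to the open loop effort of (A2).

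The gradient of $\mathcal G_t$ at $0$ is $P_t$. This gradient has a modulus of continuity in $y$ that does not depend on the perturbation or on $e$: use Gronwall's lemma on a finite horizon and (\ref{J}) for the tail. Hence
\[
P_t\cdot y\le V_0(X_t+y)-V_0(X_t)+|y|\,\varpi(|y|)+o(1),
\]
where $\varpi$ is a fixed modulus. Taking for $y$ small positive and negative multiples of the basis vectors proves the claim. By right continuity it holds for all times simultaneously.

Let $W=U+U_1$, extended by a cutoff outside $\Tt$, and put $R_t=P_t-\nabla W(X_t)$. By (A3), $\|U_1\|_{C^3(\Tt)}\le C\eps$. Since $g\cdot\nabla U_1=0$, we have $\phi=g\cdot R$ on $\Tt$. From (\ref{tube}) we get
\begin{equation}\label{rough}
|R|\le C\xi^2+o(1),\qquad\mathrm{sign}(\xi)\,\phi\ge c\xi^2-o(1)\qquad\text{on }\Tt .
\end{equation}
For any fixed $\xi_0>0$, this proves the theorem in the region $|\xi|\ge\xi_0/2$.

\medskip\noindent{\it Step 2: drifts and comparison.} We write $\Dr Y$ for the drift of a special semimartingale $Y$. The inequality $\Dr Y\ge y$ means that the predictable finite variation part of $Y$ is the sum of a nondecreasing process and of an absolutely continuous process whose density is at least $y$. All drifts are computed while $X_t$ is in $\Tt'=\{\pi\in\Sigma',\ |\xi|<\xi_*\}$. For small $\rho$, jumps from the closure of $\Tt'$ end in $\Tt$.

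Put $\widetilde H=\delta W-l_0-f\cdot\nabla W-\mathcal AW=H+H_1+H_2$, where
\[
H_1=\delta U_1-f\cdot\nabla U_1-\mathcal A_0U,\qquad H_2=(\mathcal A_0-\mathcal A)U-\mathcal AU_1 .
\]
By (\ref{gamma}), on $\Sigma$ we have $H_1=0$ and $\partial_\xi H_1=-k\gamma$. Moreover $\|H_1\|_{C^2}\le C\eps$, and $\|H_2\|_{C^1}\le C\eps\omega$ by Taylor's formula. Therefore
\begin{equation}\label{gradH}
\partial_\xi\widetilde H=k(\xi-\gamma)+O(\xi^2+\eps\omega),\qquad\partial_z\widetilde H=O(\xi^2+\eps\omega).
\end{equation}
By It\^o's formula, the drift of $e^{-\delta t}J_{0,t}^T\nabla W(X_t)$ is $e^{-\delta t}J_{0,t}^T\nabla[(f+e_tg)\cdot\nabla W+\mathcal AW-\delta W]$. We subtract from (\ref{martP}) and use $l_1+g\cdot\nabla W=0$. The drift of $e^{-\delta t}J_{0,t}^TR_t$ is then $e^{-\delta t}J_{0,t}^T\nabla\widetilde H$.

Let $\alpha_t$ be the density of the absolutely continuous part of the trace of the predictable bracket of the martingale part of $R$. The brackets of the noises driving $X$ and $J$ have densities $O(\eps)$. By the Kunita--Watanabe inequality, their covariations with $R$ have densities $O(\sqrt{\eps\alpha})$. The product rule gives
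\begin{equation}\label{DR}
\Dr R=(\delta-Df-eDg)^TR+\nabla\widetilde H+O(\eps|R|+\sqrt{\eps\alpha}),\qquad\Dr|R|^2\ge2R\cdot\Dr R+\alpha .
\end{equation}
More generally, let $\mathsf S$ be a smooth matrix function. Up to $O(\eps|R|+\sqrt{\eps\alpha})$, the drift of $\mathsf S(X)R$ is its derivative along the ordinary system
\begin{equation}\label{ode}
\dot x=f+eg,\qquad\dot R=(\delta-Df-eDg)^TR+\nabla\widetilde H .
\end{equation}
Put $\mathcal R=\eps\omega+\sqrt{\eps\alpha}$. Taking $\mathsf S=g^T$ and using (\ref{gradH}), we obtain
\begin{equation}\label{Dphi}
\Dr\phi=-k(\xi-\gamma)+O(|R|+\xi^2+\mathcal R).
\end{equation}

We use the following comparison principle. Let $\Oo\subset\Tt'$ be open, and let $Y$ be a bounded continuous function of $(X_t,R_t)$. Suppose that $Y\le0$ when $X_t\in\Tt\setminus\Oo$. Suppose also that, for some $c>0$, $\Dr Y\ge cY$ when $X_t\in\Oo$ and $Y>0$. Then $Y\le0$ whenever $X_t\in\Oo$.

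To see this, fix $t$ and work on the event $\{X_t\in\Oo\}$. Let $\tau$ be the first time after $t$ at which $X\notin\Oo$ or $Y\le0$. Then $Y_\tau\le0$ if $\tau<\infty$, and $e^{-cs}Y_s$ stopped at $\tau$ is a bounded submartingale. So $Y_t\le e^{-c(s-t)}\sup|Y|$ for all $s>t$, which gives $Y_t\le0$. Right continuity extends this to all times simultaneously.

To localize in $\xi$ we use $\psi=A(|\xi|-\xi_0/2)_+^3$. Fix $A$ and $\xi_0$, and let $\omega$ be small. By (\ref{rough}) and (\ref{mp}), the drift of $\xi$ points towards $0$ wherever $\psi'\ne0$. Hence
\begin{equation}\label{psi}
\Dr\psi\le CA\eps\,\mathbf 1_{\{|\xi|\ge\xi_0/4\}} .
\end{equation}

\medskip\noindent{\it Step 3: the size of $R$.} We prove the following statement. For every $\eta_2>0$ there is $\xi_1>0$ such that, for small $\omega$,
\begin{equation}\label{small}
|R|\le\eta_2(|\xi|+\eps)\qquad\text{when }\pi(X_t)\in\Kk'\text{ and }|\xi|\le\xi_1 .
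\end{equation}
Let $\eta>0$ be small, and let $\Oo=\{\pi\in\Sigma',\ |\xi|<\xi_0\}$. By (\ref{rough}) we can choose $\xi_0$ and then $\omega$ so that $|R|+|\xi|+\omega\le\eta^2$ on $\Tt\cap\{|\xi|\le\xi_0\}$. We compute four drifts on $\Oo$, with constants independent of $\eta$.

(a) In the coordinates $(\xi,z)$, write $R=-\phi\,d\xi+p\cdot dz$, and let $\mathsf F(\xi,z)$ be the $z$ component of $f$. Thus $\mathsf F(0,\cdot)$ generates $\Phi_t$. By (\ref{gradH}), system (\ref{ode}) gives
\[
\dot z=\mathsf F,\qquad\dot p=\delta p-(\partial_z\mathsf F)^Tp+O(|\phi|+\xi^2+\eps\omega).
\]
Equip $\Sigma$ with the smooth metric $\|y\|_z^2=\int_0^\infty e^{-\delta t/2}|D\Phi_t(z)y|^2dt$. In this metric $\Phi_t$ expands lengths by at most $e^{\delta t/4}$. Let $\Qq$ be the dual norm of $p$ at $z$, with $\Qq=0$ if $n=1$. Then $|R|$ is comparable to $|\phi|+\Qq$. Along (\ref{ode}),
\[
\dot\Qq\ge(\tfrac34\delta-C|\xi|)\Qq-C(|\phi|+\xi^2+\eps\omega).
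\]
Since $\Qq^2$ is a smooth quadratic form in $R$ of constant rank, $\Qq=|\mathsf S(X)R|$ for a smooth matrix $\mathsf S$. By convexity of the norm,
\[
\Dr\Qq\ge\tfrac\delta2\Qq-C(|\phi|+\xi^2+\mathcal R).
\]

(b) Let $Z^\pm=\big[\pm\phi-A_1(\pm\xi+A_2\eps)_+^2\big]_+$. When $Z^+>0$ we have $\phi>0$, hence $e=\eb$ and $\Dr\xi\le-c$. By (\ref{Dphi}), the drift of the expression in brackets is then at least
\[
-k\xi+2cA_1(\xi+A_2\eps)_+-C(1+A_1)\eps-C(|R|+\xi^2+\mathcal R).
\]
Take $2cA_1\ge\max k$, so that the first two terms add up to at least $kA_2\eps$. Then take $A_2$ so large that this absorbs the third term. The same argument applies to $Z^-$. By convexity of the positive part,
\[
\Dr(Z^++Z^-)\ge-C(|\phi|+\Qq+\xi^2+\mathcal R).
\]

(c) We consider the product of costate and state, as in the monotonicity method of \cite{PW}. By (\ref{mp}) and (\ref{tube}), $-\phi\,(f\cdot\nabla\xi-e)\ge c|\phi|$. Taking $\mathsf S=\xi g^T$ and using $|\gamma|\le C\eps$, we get
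\[
\Dr(-\phi\xi)\ge c(|\phi|+\xi^2)-C(\eta\Qq+\mathcal R).
\]

(d) By (\ref{DR}), $\ \Dr(|R|^2/\eta)\ge\alpha/\eta-C(\eta|R|+\mathcal R)$.

Now put
\[
Y_0=Z^++Z^-+A_3\Qq-A_4\phi\xi+|R|^2/\eta .
\]
Choose $A_3$ large, then $A_4$ large, and then $\eta$ small. Adding (a)--(d) gives
\[
\Dr Y_0\ge|R|+\xi^2+\alpha/\eta-C\mathcal R\ge|R|+\xi^2-C\eta\eps .
\]
On $\Tt\cap\{|\xi|\le\xi_0\}$ we also have $c_1Y_0\le|R|$ and $Y_0\le1$, with $c_1>0$ independent of $\eta$.

To localize in $z$, let $\chi_0\ge0$ be smooth on $\Sigma$ and vanish exactly on $\Kk'$. Put $s=c_1/6$ and $\chi_1=\int_0^\infty e^{-st}\chi_0\circ\Phi_t\,dt$. This function is smooth and vanishes exactly on $\Kk'$, which is forward invariant. Its derivative along $\Phi_t$ is at most $s\chi_1$. We scale $\chi_0$ so that $\chi_1\ge1$ on $\Sigma''\setminus\Sigma'$, and put $\chi=(\chi_1\circ\pi)^4$. By It\^o's formula and Young's inequality,
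\[
\Dr\chi\le4s\chi+C|\xi|\chi_1^3+C\eps(\chi_1+\rho)^2\le c_1\chi+C(\xi^4+\eps\omega).
\]

Let $Y=Y_0-\chi-\psi-C_2\eta\eps$. If $A$ is large, then $Y\le0$ on $\Tt\setminus\Oo$. For small $\omega$, (\ref{psi}) gives $\Dr\psi\le\xi^2/2$. So on $\Oo$,
\[
\Dr Y\ge c_1(Y_0-\chi)-C\eta\eps\ge c_1Y
\]
when $C_2=C/c_1$. The comparison principle gives $Y_0\le C_2\eta\eps$ for $\pi\in\Kk'$ and $|\xi|\le\xi_0/2$. Since $Z^++Z^-\ge|\phi|-C(\xi^2+\eps^2)$ and $A_4|\xi|\le1/2$, we obtain $|R|\le C(\xi^2+\eta\eps)$ there. This proves (\ref{small}).

\medskip\noindent{\it Step 4: the switching surface.} Fix a small $\eta>0$ and $z_0\in\Kk$. In this step $a$, $b$ and $k_0$ are the values of $a$, $b$ and $k$ at $z_0$. Let $w,y_0$ be given by Lemma \ref{Lbar} for $\Lambda=\Lambda^{z_0}$. Put
\[
d=|\pi(X_t)-z_0|^2,\qquad y=\xi-\gamma(z_0)+d,\qquad\Delta=\eps+|y|+d,
\]
so that $|\xi|+\eps\le C\Delta$. Let $\Oo=\{\pi\in\Sigma',\ d<r_0^2,\ |\xi|<\xi_0\}$ and
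\[
Y=\phi+|R|^2/\eta_1-k_0w(y)-d^2-\psi .
\]
The parameters are chosen in the order $\eta_1$, $r_0$, $\eta_2$, $\xi_0$, $A$, $\omega$. Each is small enough, or large enough for $A$, in terms of $\eta$ and of the previous ones. None depends on $z_0$. In particular (\ref{small}) applies on $\Oo$, where it gives $|R|\le C\eta_2\Delta$. We may also assume $|R|+|\xi|+\eps\le\eta_1$ on $\Oo$.

We first check that $Y\le0$ on $\Tt\setminus\Oo$. If $|\xi|\ge\xi_0$, the term $\psi$ dominates the others. Otherwise $d\ge r_0^2$. Then $y>y_0$, so $w(y)\ge0$, and $\phi+|R|^2/\eta_1\le r_0^4\le d^2$ by (\ref{rough}).

We now compute the drift on $\Oo$. The function $\gamma$ is Lipschitz with constant $C\eps$. By (\ref{DR}), (\ref{Dphi}) and the inequality $C\sqrt{\eps\alpha}\le\alpha/\eta_1+C^2\eta_1\eps$,
\[
\Dr(\phi+|R|^2/\eta_1)\ge-k_0(y-d)-C(\eta_1+r_0+\eta_2+\xi_0+\omega)\Delta .
\]
The jump of $y$ with mark $\zeta$ differs from that of $\Lambda^{z_0}$ by at most $C(r_0+\xi_0+\rho)\|\Gamma(\cdot,\zeta)\|$. The Brownian coefficients differ by at most $C(r_0+\xi_0)\|\sigma\|$. Since $|w''|\le C_\eta$, It\^o's formula gives
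\[
\Dr w(y)\le w'(y)\,\Dr y+\Nn w(y)+CC_\eta(r_0+\xi_0+\rho)\eps,\qquad|\Dr y-(a-e)|\le\eta .
\]

Suppose that $Y>0$. We show that (\ref{super}) applies with $u=\Dr y$. If $y\le y_0+\eta\eps$, this is so because $e\ge0$. If $y>y_0+\eta\eps$, we use $|y_0|\le C\eps$ and the lower bound on $w'$ to get
\[
k_0w(y)+d^2\ge c'_\eta\Delta^2\ge|R|^2/\eta_1 ,
\]
where $c'_\eta>0$ depends on $\eta$ but not on the later parameters. Then $Y>0$ forces $\phi>0$. So $e=\eb$ and $\Dr y\le-b+\eta$, as required.

Finally, $\Dr(d^2)\le C(r_0+\rho)\Delta$, and $\Dr\psi\le CA\eps\Delta/\xi_0$ by (\ref{psi}). Collecting these estimates, on $\Oo\cap\{Y>0\}$ we have
\[
\Dr Y\ge k_0d+k_0\eta(\eps+|y|)-\tfrac12k_0\eta\Delta\ge\tfrac12k_0\eta\eps .
\]
As $Y$ is bounded, the comparison principle applies, and $Y\le0$ on $\Oo$. In particular,
\[
\phi\le-k_0c_\eta\eta\eps^2+d^2\qquad\text{when }d<r_0^2,\ |\xi|\le\xi_0/2\text{ and }y\le y_0-\eta\eps .
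\]

This holds simultaneously for all $z_0$ in a countable dense subset of $\Kk$. Let $z_0$ tend to $z_t\in\Kk$, and recall that $\gamma$ and $m$ are continuous and that $|y_0-m(z_0)|\le C\eta\eps$. We obtain $\phi_t<0$ whenever
\[
-\xi_0/2\le\xi<\gamma(z_t)+m(z_t)-(C+2)\eta\eps .
\]
By (\ref{mp}), the effort is then zero. The constant $C$ does not depend on $\eta$, so this and Step 1 prove the first half of the theorem.

For the second half, take $\eb-e$ as the control. This replaces $(f,g,l_0,l_1)$ by $(f+\eb g,-g,l_0+\eb l_1,-l_1)$. It leaves $U$, $H$ and the assumptions unchanged, exchanges $a$ and $b$, and changes the signs of $\xi$, $\Lambda^z$, $\gamma$ and $m$. \hfill$\square$

\section*{Appendix C}

\noindent{\bf Proof of Proposition \ref{Pfish}}. Take $X=(\log x,\log r)$. On the domain, the coefficients and all their derivatives are bounded, and we extend them by a cutoff. The Jacobian of $f+eg$ is triangular, with diagonal entries $-rx/K$ and $0$. The derivative of the flow thus grows at most linearly, which gives (A1).

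For a function $u$ to be chosen, put $U=px-(c/q)\log x+u(r)$. Then $l_1+g\cdot\nabla U=0$, and
\[
H=\delta U-r(1-x/K)(px-c/q),\qquad H_{xx}=\frac{\delta c}{qx^2}+\frac{2pr}K>0 .
\]
The equation $H_x=0$ is (\ref{x0}). We have $H_x<0$ at $x=c/(pq)$ and $H_x>0$ at $x=K$, so $c/(pq)<x_0<K$. At $x_0$ we have $H_{xr}=-\delta(p-c/(qx_0))/r<0$, so $\ell>0$. We choose $u$ so that $H(x_0(r),r)=0$.

By (\ref{loss}), the unperturbed gain is $U(X_0)-\int_0^\infty e^{-\delta t}H\,dt$. The most rapid approach to $x_0(r)$ minimizes $H$ at every time, which gives (A2) for $\Sigma=\{x=x_0(r)\}$. The flow $\Phi_t$ is the identity, which gives (A3). We have $q\xi=\log(x/x_0(r))$, and (A4) holds with $k=q^2x_0^2H_{xx}$.

The perturbation has $\mu=\int\Gamma d\nu$, intensity at most $C\eps_0$, and jump size at most $C\rho$. The function $U_1$ depends only on $r$, so $f\cdot\nabla U_1=0$. Near the curve, $\mathcal A_0U$ is the sum of a function of $r$ and of
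\[
px\lambda_xE\big[\log(1+\mathcal Z)+\tfrac12\log^2(1+\mathcal Z)\big]=px\big(\lambda_xE\mathcal Z+O(\rho\eps_0)\big).
\]
Since $\partial_\xi=qx\partial_x$, we get $q\gamma=p\lambda_xE\mathcal Z/(x_0H_{xx})+O(\rho\eps_0)$.

The process $q\Lambda^z$ has jumps $\log(1+\mathcal Z)$ and $-\ell\log(1+\mathcal S)$. It differs from $L$ by a process of variance $O(\rho^2\eps_0)$. We apply (\ref{stab}) with $s=\rho$, together with the identity $qM_\Lambda(u)=M_{q\Lambda}(qu)$. This gives $q(\gamma+m)=\log(x^*/x_0)+O(\rho\eps_0)$, and Theorem \ref{main} concludes the proof. \hfill$\square$

\medskip\noindent{\bf Proof of Proposition \ref{Preserve}}. Let $\Omega=\{x_1,x_2<K',\ 1/C'<x_1/x_2<C'\}$, with $K'$ large and then $C'$ large. This set is invariant. In logarithmic coordinates the coefficients and their derivatives are bounded on $\Omega$. The Jacobian has nonnegative off-diagonal entries and nonpositive row sums. The derivative of the flow therefore has norm at most $1$ for the maximum norm, which gives (A1).

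Define $\widehat x(p_2)$ by $G'(\widehat x)=\delta+d(1-p_2)$, so that $\widehat x'>0$. Consider the system
\[
\dot x_2=G(x_2)+d(\widehat x(p_2)-x_2),\qquad\dot p_2=(\delta+d-G'(x_2))p_2-d .
\]
At the given equilibrium, $G'(x_2)<G(x_2)/x_2<d$. The diagonal entries of the Jacobian thus have opposite signs, and its off-diagonal entries are positive. So the equilibrium is a saddle, and its stable manifold is locally a smooth graph $p_2=u'(x_2)$.

Let $\Sigma$ be the curve $x_1=\widehat x(u'(x_2))$, for $x_2$ in a small interval around the equilibrium. On $\Sigma$ we have $0<\Es<\eb$, and the flow is a contraction, which gives (A3). Put $U=x_1+u(x_2)$. Then $l_1+g\cdot\nabla U=0$, and on $\Sigma$
\[
\partial_1H=0,\qquad\partial_1^2H=-G''>0,\qquad\partial_2H=\dot p_2-u''\dot x_2=0 .
\]
Choosing the constant in $u$, we get $H=0$ on $\Sigma$. By (\ref{loss}), $U$ is then the gain of the singular arc.

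It remains to prove optimality. Let $\widehat V$ be the gain of the most rapid approach. The computation leading to (\ref{tube}) shows that $\widehat V$ is $C^2$ near $\Sigma$, and that $l_1+g\cdot\nabla\widehat V$ has the sign of $\xi$. So $\widehat V$ solves the Bellman equation there. Along the most rapid approach, its gradient $(p_1,p_2)$ in the variables $(x_1,x_2)$ is a bounded positive costate. The maximized Hamiltonian
\[
p_1\big(G(x_1)+d(x_2-x_1)\big)+p_2\big(G(x_2)+d(x_1-x_2)\big)+q\eb x_1(1-p_1)_+
\]
is concave and differentiable in $(x_1,x_2)$. All trajectories are bounded, so Arrow's sufficiency theorem \cite{SeS} shows that the most rapid approach is optimal. This gives (A2), and (A4) follows. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Asm} S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed., Springer, 2003.
\bibitem{BSW} V. E. Bene\v s, L. A. Shepp, H. S. Witsenhausen, Some solvable stochastic control problems, \emph{Stochastics} 4 (1980), 39--83.
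\bibitem{Clark} C. W. Clark, \emph{Mathematical Bioeconomics}, 2nd ed., Wiley, 1990.
\bibitem{EMS} E. Ekstr\"om, D. Mata, H. Saarinen, Resource extraction from a stochastic population with harvesting quotas, arXiv:2608.17778 (2026).
\bibitem{Fleming} W. H. Fleming, Stochastic control for small noise intensities, \emph{SIAM J. Control} 9 (1971), 473--517.
\bibitem{FS} W. H. Fleming, P. E. Souganidis, Asymptotic series and the method of vanishing viscosity, \emph{Indiana Univ. Math. J.} 35 (1986), 425--447.
\bibitem{HNUW} A. Hening, D. H. Nguyen, S. C. Ungureanu, T. K. Wong, Asymptotic harvesting of populations in random environments, \emph{J. Math. Biol.} 78 (2019), 293--329.
\bibitem{KW} O. Kella, W. Whitt, Useful martingales for stochastic storage processes with L\'evy input, \emph{J. Appl. Probab.} 29 (1992), 396--403.
\bibitem{Kelley} H. J. Kelley, A transformation approach to singular subarcs in optimal trajectory and control problems, \emph{J. SIAM Control} 2 (1964), 234--240.
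\bibitem{Kingman} J. F. C. Kingman, Some inequalities for the queue GI/G/1, \emph{Biometrika} 49 (1962), 315--324.
\bibitem{KD} H. J. Kushner, P. Dupuis, \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}, 2nd ed., Springer, 2001.
\bibitem{Loisel} P. Loisel, Stochastic perturbations and fisheries management, arXiv:1909.01664 (2019).
\bibitem{Ludwig} D. Ludwig, Optimal harvesting of a randomly fluctuating resource. I: Application of perturbation methods, \emph{SIAM J. Appl. Math.} 37 (1979), 166--184.
\bibitem{NPY} K. Noba, J. L. P\'erez, K. Yamazaki, Refraction strategies in stochastic control: optimality for a general L\'evy process model, arXiv:2308.08183 (2023).
\bibitem{PW} S. Peng, Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control, \emph{SIAM J. Control Optim.} 37 (1999), 825--843.
\bibitem{Pindyck} R. S. Pindyck, Uncertainty in the theory of renewable resource markets, \emph{Rev. Econ. Stud.} 51 (1984), 289--303.
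\bibitem{Reed} W. J. Reed, Optimal escapement levels in stochastic and deterministic harvesting models, \emph{J. Environ. Econ. Manage.} 6 (1979), 350--363.
\bibitem{Saphores} J.-D. Saphores, Harvesting a renewable resource under uncertainty, \emph{J. Econ. Dyn. Control} 28 (2003), 509--529.
\bibitem{Sato} K. Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press, 1999.
\bibitem{SeS} A. Seierstad, K. Syds\ae ter, \emph{Optimal Control Theory with Economic Applications}, North-Holland, 1987.
\bibitem{Sethi} G. Sethi, C. Costello, A. Fisher, M. Hanemann, L. Karp, Fishery management under multiple uncertainty, \emph{J. Environ. Econ. Manage.} 50 (2005), 300--318.
\bibitem{ST} H. M. Soner, N. Touzi, Homogenization and asymptotics for small transaction costs, \emph{SIAM J. Control Optim.} 51 (2013), 2893--2921.
\bibitem{SS} M. Spence, D. Starrett, Most rapid approach paths in accumulation problems, \emph{Int. Econ. Rev.} 16 (1975), 388--403.
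\bibitem{ZW} J. Zhou, L. Wu, The distribution of refracted L\'evy processes with jumps having rational Laplace transforms, arXiv:1603.09092 (2016).
\end{thebibliography}

\end{document}
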